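# Stationary distribution and efficiency of the "middle" Langevin scheme for stiff anharmonic systems at large time intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Molecular simulations use a time interval that is a sizeable fraction of the stability limit. In this regime the accuracy of the "middle" (BAOAB) scheme has been understood only for harmonic systems. We consider a general smooth system with stiff vibrations about a curved manifold of soft configurations, and let the stiffness grow with the time interval at any fixed fraction of the stability limit. We prove that the middle scheme reproduces Boltzmann averages, including the Fixman potential, over exponentially long times. The error is $O(\Delta t+1/\gamma)$ for real dynamics and $O(\Delta t)$ for virtual dynamics. Resonances and frequency crossings are allowed. Each of the other seven standard splitting schemes has an error that does not vanish, which we compute. We also obtain the characteristic correlation time of the soft variables. The condition of large friction is necessary, since for every fixed friction there is a system for which the middle scheme fails. A thermostat that resamples only the vibrational momenta restores exactness at any friction.

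## I. Introduction

Equilibrium properties of molecules are routinely computed by integrating the Langevin equation. In mass-weighted coordinates, with $k_BT=1$ and a Wiener process $\beta_t$, it reads

$$dx=p\,dt,\qquad dp=-\nabla U(x)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,d\beta_t. \tag{1}$$

In practice the time interval $\Delta t$ is pushed towards the stability limit $2/\omega_{\max}$ set by the fastest vibration. Li *et al.* [1] solved twelve splitting schemes for harmonic potentials. Besides the usual real dynamics they introduced *virtual* dynamics, in which the thermostat reverses the momentum. They recommended the "middle" scheme, whose real version is the BAOAB algorithm [2,3] and which is equivalent to the algorithm of Ref. [4] after a change of friction. It has the exact configurational distribution for harmonic systems. Their simulations indicated that it stays accurate for anharmonic molecules, at large time intervals and over a wide range of large frictions.

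Existing theory does not account for this observation. Expansions of the stationary distribution [2,5] hold as $\Delta t\to0$ for a fixed potential. Leimkuhler and Matthews [3] noted that they determine neither the usable time interval nor the friction that is needed. Non-asymptotic bounds [6,7] concern convex potentials and become small only when $\omega_{\max}\Delta t$ does. Harmonic exactness is not a sufficient explanation either: the "PV-middle" scheme (ABOBA) also has it, and we shall see that this scheme samples the wrong distribution.

The purpose of this paper is to determine what the schemes sample when $\omega_{\max}\Delta t$ is *not* small and the system is anharmonic. We do so in the limit of large stiffness. The main tools are an exact identity for one step and an entropy balance, both uniform in the friction.

Stiff limits of the continuous dynamics lead to the Fixman potential or to adiabatic potentials, depending on the damping [8–11]. Diffusions along a manifold of minima were studied by Katzenberger [12], and later for noisy gradient descent with and without momentum [13–15]. At a finite step size, Damian, Ma and Lee [16] found a regularizer for gradient descent that has the same form as the spurious term in Table 1. Hairer and Lubich [17] analyzed the deterministic Verlet method with a large, position-dependent frequency. The quantity $w$ below is a version of the shadow work of Ref. [18], and the idea of deducing local equilibrium from entropy production comes from hydrodynamic limits [19]. To our knowledge, neither the exactness of the middle scheme in this limit nor its friction threshold has been established before.

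Section II describes the systems and Section III the algorithms. Section IV derives the sampled distribution, and Section V the characteristic correlation time. Section VI shows that a fixed friction fails and gives a remedy. Section VII concludes.

## II. Boltzmann distribution of a stiff system

The configuration space is $\mathbb R^d$, where some coordinates may be periodic. The potential is

$$U=\epsilon^{-2}W+V. \tag{2}$$

We assume that $W$ and $V$ are smooth near a compact connected submanifold $\Sigma$ of codimension $d_\perp\ge1$. On $\Sigma$, both $W$ and $\nabla W$ vanish, and $A(z)=\nabla^2W(z)$ is positive definite on the normal space. Nothing is assumed away from $\Sigma$.

For a molecule, $W$ contains the bond and angle terms and $V$ the torsions and nonbonded terms. The vibrational frequencies are $\omega_i(z)/\epsilon$, where the $\omega_i^2$ are the nonzero eigenvalues of $A$. We write $\mathbf N$ and $\mathbf T=1-\mathbf N$ for the normal and tangential projections. Inverses, roots and determinants of $A$ and related matrices are taken on the normal space.

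In a small tube around $\Sigma$ we write $x=z+\epsilon q$, where $z=z(x)$ is the nearest point of $\Sigma$. An observable $f(x)=f(z,q)$ is *regular* if it is smooth and all its derivatives grow at most polynomially in $q$. The potential energy and its square are regular up to terms of order $\epsilon$.

Throughout, $\xi$ is a standard Gaussian vector. For a function $G$ and a field of covariance matrices $\mathbf C$ on $\Sigma$, let

$$\langle f\rangle_{G,\mathbf C}=\frac{\int_\Sigma e^{-G(z)}\,\mathbb E f(z,\mathbf C^{1/2}\mathbf N\xi)\,dz}{\int_\Sigma e^{-G(z)}\,dz}.$$

By Laplace's method, the Boltzmann average over the tube is

$$\langle f\rangle_U=\langle f\rangle_{G,A^{-1}}+O(\epsilon),\qquad G=V+\tfrac12\log\det A. \tag{3}$$

The last term of $G$ is the Fixman potential. We take

$$\Delta t=2s\epsilon,\qquad s\max_{i,z}\omega_i(z)<1,\qquad B=1-s^2A. \tag{4}$$

Thus $\Delta t$ is an arbitrary fixed fraction of the stability limit, and $B$ is positive definite.

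## III. Numerical algorithms

**1. Two chains for eight schemes**

Put $\sigma=\Delta t/2$. Besides $(x,p)$ we use the half-step coordinates

$$u=p-\sigma\nabla U(x),\qquad y=x+\sigma u. \tag{5}$$

This change of variables preserves volume. One step of the middle scheme is Eq. (5) followed by

$$u'=au+b\xi,\qquad x'=y+\sigma u',\qquad p'=u'-\sigma\nabla U(x'), \tag{6}$$

where $b=\sqrt{1-a^2}$. Real dynamics has $a=e^{-\gamma\Delta t}$, and virtual dynamics has $a=-e^{-\gamma\Delta t}$. We allow every $a\in(-1,1)$.

The point with half-step coordinates $(y,-u')$ is $(x',-p')$. Hence the transition operator has the form

$$Pg=K(g\circ F),\qquad Kg(X,v)=\mathbb E\,g(X,-av+b\xi), \tag{7}$$

where $F$ is a volume-preserving involution. We need two chains of this form.

- **Chain I:** $(X,v)=(y,u)$, and $F$ reverses $p$ at fixed $x$. This is the middle scheme.
- **Chain II:** $(X,v)=(x,p)$, and $F$ reverses $u$ at fixed $y$. A velocity-Verlet step is a reversal of $u$ followed by a reversal of $p$. This chain is therefore a thermostat step followed by a velocity-Verlet step, with the momentum stored with the opposite sign.

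After a cyclic permutation of its substeps [20], each of the first eight schemes of Ref. [1] is one of these chains, recording either $x$ or $y$ (Table 1). Two consecutive thermostat steps merge into one whose coefficient $a$ is the product of theirs.

**2. Friction and time scales**

Define

$$\Gamma=\frac2{\Delta t}\,\frac{1-a}{1+a},\qquad \eta=\frac{\Delta t}{1-a}=\frac{\Delta t}2+\frac1\Gamma,\qquad \kappa=\frac{\Delta t}\Gamma=\frac{b^2\eta^2}2. \tag{8}$$

Here $\Gamma$ is the friction of Ref. [4], and $\eta\ge s\epsilon$ is our small parameter. Real dynamics has $1/\gamma\le\eta\le\Delta t+1/\gamma$. Virtual dynamics has $\eta\le\Delta t$ for every $\gamma$. The soft variables will relax when $t=n\kappa$ is of order one, where $n$ is the number of steps.

## IV. Stationary distribution for the stiff system

**1. Results**

Let $r=1+\operatorname{dist}(x,\Sigma)/\epsilon+|p|$, which is of order one in thermal equilibrium. We assume that the initial distribution has a density bounded by

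$$C_0\,\epsilon^{-d_\perp}e^{-r^2/C_0}. \tag{9}$$

This includes the Boltzmann–Maxwell distribution in the tube, and its restriction to any fixed open part of $\Sigma$.

Since nothing is assumed away from $\Sigma$, the chain need not have a stationary distribution in the strict sense. We therefore consider averages over exponentially long times. Let $n_*$ be the first step at which $r>\delta/\eta$. Observables are set to zero from that step on. Constants $C,c$ may depend on $W,V,s,C_0$ and the observable, but never on $\epsilon$, $a$ or $n$.

**Theorem 1.** *There are $\delta,c,\eta_0>0$ with the following property. Let $\epsilon>0$ and $-1<a<1$ satisfy $\eta\le\eta_0$, and let $1\le t=n\kappa\le e^{c/\eta^2}$. Then $\Pr(n_*\le n)\le Ce^{-c/\eta^2}$, and for every regular $f$ the middle scheme satisfies*

$$\Big|\frac1n\sum_{k<n}\mathbb Ef(x_k)-\langle f\rangle_U\Big|\le C\Big(\eta+\frac1t\Big). \tag{10}$$

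*The same holds for the positions recorded by each of the other seven schemes, with $\langle f\rangle_U$ replaced by the average for the free energy and covariance in Table 1.*

**Table 1.** Distributions sampled in the stiff limit.

| Scheme | Chain | Recorded position | Covariance of $q$ | Free energy on $\Sigma$ |
|---|---|---|---|---|
| middle | I | $x$ | $A^{-1}$ | $G$ |
| PV-side, PV-end, PV-beginning | I | $y$ | $A^{-1}B$ | $G$ |
| PV-middle | II | $y$ | $A^{-1}$ | $G-\frac12\log\det B$ |
| side, end, beginning | II | $x$ | $A^{-1}B^{-1}$ | $G-\frac12\log\det B$ |

Only the middle scheme is exact for every system. The covariances agree with the harmonic analysis of Ref. [1], but the last column is invisible to that analysis. Chain II multiplies the Fixman force of mode $i$ by $(1-s^2\omega_i^2)^{-1}$, which is about $5$ at nine tenths of the stability limit.

The friction only has to be large compared with the soft frequencies. It may be far below the vibrational ones. No condition excludes crossings of the $\omega_i$, or the numerical resonances of the Verlet method [21].

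**2. Harmonic approximation and stability**

If $\delta$ is small, the trajectory before step $n_*$ depends only on the force near $\Sigma$. We may therefore multiply $W$ and $V$ by a cutoff and assume that they are smooth with compact support. Then $r$ is comparable to $1+\operatorname{dist}(X,\Sigma)/\epsilon+|v|$ and to $r\circ F$.

We write $\mathcal O(\epsilon)$ for a function bounded by $C\epsilon r^m$ for some $m$. Functions of $z$ and $q$ are extended beyond the tube by a fixed cutoff. The choice of cutoff matters only at order $\mathcal O(\epsilon)$, because $\epsilon r\ge c$ outside a fixed neighborhood of $\Sigma$.

Write $X=z+\epsilon Q$, and mark images under $F$ with a star. Put $D=1-2s^2A$ and

$$(E,\tilde A)=(-2sB,\ AB^{-1})\ \text{ for chain I},\qquad (E,\tilde A)=(2s,\ AB)\ \text{ for chain II}.$$

In both cases $D^2+E^2\tilde A=1$, and $\|D\mathbf N\|<1$ by Eq. (4).

Choose a smooth function $\tilde W$ that is comparable to $\operatorname{dist}(X,\Sigma)^2$, has bounded derivatives of orders two and three, and equals $\frac12(X-z)\cdot\tilde A(X-z)$ near $\Sigma$. Define

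$$\tilde H=\epsilon^{-2}\tilde W(X)+\tfrac12|v|^2,\qquad w=\tilde H-\tilde H\circ F.$$

Note that $w\circ F=-w$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For $X$ in the tube,*

$$z^*=z+\mathcal O(\epsilon),\qquad Q^*=DQ+E\mathbf Nv+\mathcal O(\epsilon),\qquad v^*=-Dv+E\tilde AQ+O(\epsilon r^2). \tag{11}$$

*Everywhere in phase space,*

$$|w|\le C\epsilon r^3,\qquad |Kw-w|\le Cb^2\eta r^3. \tag{12}$$

To control rare excursions, we discard the trajectory at each step with probability $1-\chi$, where

$$\chi=\exp\big(-b^2r^3\,\mathbf 1_{\{r>\delta/\eta\}}\big).$$

Let $\mu_k$ be the distribution of the surviving trajectories. Thus $\mu_0$ is $\chi$ times the initial distribution, and $\mu_{k+1}=\chi\cdot(\mu_kP)$.

**Lemma 2.** *For small $\delta$ and $\eta$, and all $k$ and $n$,*

$$\mu_k(e^{cr^2})\le C,\qquad \Pr(n_*\le n)\le C(1+t)e^{-c/\eta^2}. \tag{13}$$

*If $|g|\le r^m$, then*

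$$|\mu_{k+1}(g)-\mu_k(Pg)|\le C_m\kappa\eta. \tag{14}$$

No trajectory is discarded before step $n_*$. Hence $\mu_k$ exceeds the distribution restricted to $\{k<n_*\}$ by a positive measure of mass at most $\Pr(n_*\le k)$. By Eq. (13) and the Cauchy–Schwarz inequality, it suffices to prove Theorem 1 for $\mu_k$, after decreasing $c$.

**3. Entropy balance**

Let $\Pi$ denote the average over a standard Gaussian $v$ at fixed $X$. We call $g$ *centered* if $\Pi g=0$. We write $g\approx g'$ if

$$\Big|\kappa\sum_{k<n}\mu_k(g-g')\Big|\le C\eta(1+t)\qquad\text{for all }n.$$

Lemma 2 gives $\mathcal O(\epsilon)\approx0$. By telescoping, it also gives $Pg\approx g$ when $|g|\le Cr^m$.

**Lemma 3.** *If $g$ is centered and $|g|\le Cr^m$, then $g\approx0$.*

*Proof.* Let $\nu$ be the probability measure proportional to $e^{-\tilde H}$. For a measure $\mu=\rho\nu$, put $S(\mu)=\int\rho\log\rho\,d\nu\ge-1/e$. Let $I(\mu)$ be the relative entropy of $\mu$ with respect to $\mu\Pi$, so that $S(\mu)=S(\mu\Pi)+I(\mu)$. Write $I_k=I(\mu_k)$.

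The squared Hellinger distance between $\mu_k$ and $\mu_k\Pi$ is at most $I_k$. Both measures have bounded moments of $r$. The Cauchy–Schwarz inequality therefore gives

$$|\mu_k(g)|\le C_m\sqrt{I_k}\qquad\text{for centered }g\text{ with }|g|\le r^m. \tag{15}$$

We follow $S$ through one step.

- The thermostat preserves the distribution of $X$. Up to a sign, it is the Ornstein–Uhlenbeck semigroup at time $\log(1/|a|)$. The Gaussian logarithmic Sobolev inequality [22] gives $I(\mu K)\le a^2I(\mu)$, so $S(\mu K)\le S(\mu)-b^2I(\mu)$.
- The map $F$ preserves volume, so $S(\mu F)=S(\mu)-\mu(w)$.
- Since $\chi\le1$ and $\rho\log\rho\ge-1/e$, we have $S(\chi\mu)\le S(\mu)+\nu(1-\chi)/e\le S(\mu)+C\kappa\eta$.

Put $\tilde S_k=S(\mu_k)-\frac12\mu_k(w)$. Using $Pw=-Kw$ and Eq. (14), we find

$$\tilde S_{k+1}-\tilde S_k\le-b^2I_k+\tfrac12\mu_k(w-Kw)+C\kappa\eta.$$

The function $w-Kw$ is centered. By Eqs. (12) and (15),

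$$\tilde S_{k+1}-\tilde S_k\le-b^2I_k+Cb^2\eta\sqrt{I_k}+C\kappa\eta\le-\tfrac12b^2I_k+C\kappa.$$

Now $\tilde S_0\le C$ by Eq. (9), and $\tilde S_n\ge-C$. Summation gives $b^2\sum_{k<n}I_k\le C(1+t)$. Since $\kappa=b^2\eta^2/2$,

$$\kappa\sum_{k<n}\sqrt{I_k}\le\Big(t\,\kappa\sum_{k<n}I_k\Big)^{1/2}\le C\eta(1+t).$$

Equation (15) completes the proof. ∎

**4. Distribution of the vibrations**

Let $f(z,Q,v)$ be smooth, with derivatives of polynomial growth. Let $\bar f(z)$ be its average over independent centered Gaussians $Q$ and $v$, with covariances $\tilde A^{-1}$ and $1$.

**Lemma 4.** $f\approx\bar f$.

*Proof.* By Lemma 3 we may replace $f$ by $\Pi f$, and so assume $f=f(z,Q)$. Put $P_0f(z,Q)=\mathbb Ef(z,DQ+E\mathbf N\xi)$. Since $D^2+E^2\tilde A=1$,

$$P_0^jf(z,Q)=\mathbb Ef\big(z,\ D^jQ+(1-D^{2j})^{1/2}\tilde A^{-1/2}\mathbf N\xi\big).$$

The powers of $D\mathbf N$ and their derivatives in $z$ decay geometrically. Hence $\psi=\sum_{j\ge0}P_0^j(f-\bar f)$ is regular, and

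$$\psi-P_0\psi=f-\bar f. \tag{16}$$

By Lemma 3 and Eq. (11),

$$\psi\approx P\psi=K(\psi\circ F)\approx\Pi(\psi\circ F)=P_0\psi+\mathcal O(\epsilon).$$

Together with Eq. (16), this proves the lemma. ∎

In chain I, $q(y)=Q$ and $q(x)=Q-s\mathbf Nv+\mathcal O(\epsilon)$. In chain II, $q(x)=Q$ and $q(y)=BQ+s\mathbf Nv+\mathcal O(\epsilon)$. Since $A^{-1}B+s^2=A^{-1}$, this gives the covariances in Table 1.

**5. Distribution of the soft variables**

An error $O(\eta)$ per step would be far too large, because the soft variables need $1/\kappa$ steps to relax. The following identity avoids such an error.

Let $Y$ be the position fixed by $F$, so that $Y=x$ in chain I and $Y=y$ in chain II. For a smooth compactly supported $\phi$, put

$$\Lambda=\Delta\phi(Y)-\nabla U(x)\cdot\nabla\phi(Y).$$

Let $j=-p\cdot\nabla\phi(x)$ in chain I and $j=u\cdot\nabla\phi(y)$ in chain II.

**Lemma 5.** *For every $a\in(-1,1)$,*

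$$(P-1)\Big(\phi(Y)-\frac j\Gamma\Big)=\kappa\,\frac{1+K}2\,\Lambda+\mathcal R, \tag{17}$$

*where $\mathcal R$ is centered and $|\mathcal R|\le C\kappa\|\nabla^2\phi\|_\infty r^2$.*

*Proof.* Write $f=\phi(Y)$ and $\Omega=v\cdot\nabla_v-\Delta_v$. At fixed $X$, the position $Y$ is affine in $v$, with slope $-\sigma$ in chain I and $\sigma$ in chain II. Equation (5) gives $\sigma j=\Omega f+\sigma^2\Lambda$ in both cases.

The function $f$ is even under $F$ and $j$ is odd, so $Pf=Kf$ and $Pj=-Kj$. This gives Eq. (17) with

$$\mathcal R=\Big[(K-1)+\frac{1+a}{1-a}(K+1)\Omega\Big]f.$$

It is centered because $\Pi K=\Pi$ and $\Pi\Omega=0$.

The operator in brackets annihilates constants. It also annihilates linear functions of $v$, on which $K=-a$ and $\Omega=1$. We may therefore subtract from $f$ its first-order Taylor polynomial at $v=0$. The $i$-th derivative in $v$ of the remainder is at most $C\sigma^2\|\nabla^2\phi\|_\infty|v|^{2-i}$, for $i\le2$. Equation (A1) bounds the contribution of $K-1$, and the other contribution is bounded directly. Both bounds have the stated form, since $\kappa=2\sigma^2(1+a)/(1-a)$. ∎

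Let $G_{\rm I}=G$ and $G_{\rm II}=G-\frac12\log\det B$. Let $\mathcal L=\Delta_\Sigma-\nabla_\Sigma G_\bullet\cdot\nabla_\Sigma$, where $G_\bullet$ belongs to the chain considered.

**Lemma 6.** *There is an integer $l$ such that, for all smooth $\varphi$ on $\Sigma$,*

$$\Big|\mu_n(\varphi)-\mu_0(\varphi)-\kappa\sum_{k<n}\mu_k(\mathcal L\varphi)\Big|\le C\eta(1+t)\|\varphi\|_{C^l}. \tag{18}$$

*Proof.* Take $\phi(x)=\varphi(z(x))$ near $\Sigma$. This function is constant along the normal fibers. Hence $\nabla\phi(x)$ is tangent to $\Sigma$ at $z(x)$, and $\Delta\phi=\Delta_\Sigma\varphi$ on $\Sigma$. With $q=q(x)$,

$$\nabla U(x)=\epsilon^{-1}Aq+\tfrac12\nabla^3W[q,q]+\nabla V+\mathcal O(\epsilon). \tag{19}$$

The first term is normal, so it is exactly orthogonal to $\nabla\phi(x)$. Writing $e=\nabla_\Sigma\varphi$, we obtain for chain I

$$\Lambda=\Delta_\Sigma\varphi-\partial_eV-\tfrac12\,q\cdot(\partial_eA)q+\mathcal O(\epsilon).$$

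For chain II, expanding $\nabla\phi(y)$ about $x$ adds the term $-s\nabla^2\phi[AQ,\,v-sAQ]$. Its Gaussian average is zero, because $v$ is independent of $Q$ and $\nabla^2\phi$ vanishes on pairs of normal vectors.

The covariance of $q(x)$ is $A^{-1}$ in chain I and $(AB)^{-1}$ in chain II. Moreover,

$$\operatorname{tr}(A^{-1}\partial_eA)=\partial_e\log\det A,\qquad \operatorname{tr}\big((AB)^{-1}\partial_eA\big)=\partial_e\log\det(AB^{-1}).$$

Lemma 4 therefore gives $\Lambda\approx\mathcal L\varphi$. Lemma 3 gives $K\Lambda\approx\Lambda$ and $\mathcal R/\kappa\approx0$.

Now integrate Eq. (17) against $\mu_k$, sum over $k$, and use Eq. (14) and $|j|/\Gamma\le C\eta r$. This proves Eq. (18). Every estimate is linear in $\varphi$ and involves a bounded number of its derivatives. ∎

*Proof of Theorem 1.* Lemma 4 reduces the observable to its Gaussian average $\bar f(z)$. Since $\Sigma$ is compact and connected, there is a smooth $\varphi$ such that $\mathcal L\varphi$ equals $\bar f$ minus its mean under $e^{-G_\bullet}$. Insert this $\varphi$ in Eq. (18) and divide by $t$. Equations (3) and (13) then give the result. ∎

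The proof shows what distinguishes the middle scheme. The vibrations act on the soft variables through their covariance *at the point where the force is evaluated*. The PV-middle scheme records a point with the correct covariance, but evaluates the force at a point with the wrong one.

## V. Characteristic correlation time

Let $\dim\Sigma\ge1$, and start the middle scheme from the Boltzmann–Maxwell distribution in the tube. Write $z_k=z(x_k)$, and let $\langle\cdot\rangle_G$ be the average over $\Sigma$ with weight $e^{-G}$.

**Theorem 2.** *For smooth functions $f,g$ on $\Sigma$, $\eta\le\eta_0$ and $t=n\kappa\le e^{c/\eta^2}$,*

$$\big|\mathbb E f(z_0)g(z_n)-\langle f\,e^{t\mathcal L}g\rangle_G\big|\le C\eta(1+t). \tag{20}$$

*Proof.* By linearity we may assume $1\le f\le3$. Reweighting the initial distribution by $f(z_0)$ and normalizing preserves Eq. (9), with a larger $C_0$. It therefore suffices to compare $\mu_n(g)$ with $\mu_0(e^{t\mathcal L}g)$.

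Let $\mathcal L\varphi_i=-\lambda_i\varphi_i$ be an orthonormal eigenbasis, and put $m(t)=\mu_{\lfloor t/\kappa\rfloor}(\varphi_i)$. By Eq. (18),

$$m(t)-m(0)+\lambda_i\int_0^tm(t')\,dt'=O\big(\eta(1+t)\|\varphi_i\|_{C^l}\big).$$

Solving this equation shows that $m(t)-e^{-\lambda_it}m(0)$ obeys the same bound, up to a factor of two. The norms $\|\varphi_i\|_{C^l}$ grow polynomially in $i$, whereas the coefficients of $g$ decay faster than any power. We may therefore sum over $i$. The initial distribution of $z_0$ is handled by Eq. (3). ∎

Let $f\ne0$ satisfy $\langle f\rangle_G=0$, and let $\lambda_1$ be the spectral gap of $\mathcal L$. Define $\tau_f$ as $\Delta t$ times the sum of the normalized autocorrelation function up to $t=\lambda_1^{-1}\log(1/\eta)$. Equation (20) and $\Delta t=\Gamma\kappa$ give

$$\tau_f=\Gamma\left[\frac{\langle f(-\mathcal L)^{-1}f\rangle_G}{\langle f^2\rangle_G}+O(\eta\log^2\eta)\right]. \tag{21}$$

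The leading term in brackets depends on neither the time interval nor the friction. The prefactor is

$$\Gamma_{\rm real}=\frac2{\Delta t}\tanh\frac{\gamma\Delta t}2,\qquad \Gamma_{\rm virtual}=\frac2{\Delta t}\coth\frac{\gamma\Delta t}2.$$

To leading order, three findings of Ref. [1] thus extend to the soft variables of every stiff system. The correlation time reaches a plateau as $\gamma\to\infty$. Virtual dynamics decreases monotonically to the same plateau. Real dynamics is the faster of the two.

## VI. Examples and discussions

Theorem 1 requires $\Gamma\to\infty$, and Eq. (21) shows that this slows the sampling. We now keep the friction fixed. From here on $t$ is the physical time, $a=e^{-\gamma\Delta t}$, and $n=\lfloor t_f/\Delta t\rfloor$ for a final time $t_f$. Both theorems of this section are proved in Appendix B.

**1. Failure at a fixed friction**

Let $z$ be an angle and $x_2=\epsilon q$ a bond coordinate. Take

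$$W=\tfrac12\omega(z)^2x_2^2,\qquad V=-\log\omega(z),\qquad \omega(z)=e^{\theta\cos z}. \tag{22}$$

The Boltzmann distribution of $z$ is uniform for every $\epsilon$, so the exact average of $\cos2z$ is zero.

**Theorem 3.** *Fix $\gamma>0$ and $0<s<1$, and start the middle scheme from the Boltzmann–Maxwell distribution. For small $\theta$, the average $n^{-1}\sum_{k<n}\mathbb E\cos2z_k$ has a limit as $\epsilon\to0$. As $t_f\to\infty$, every accumulation point of this limit equals*

$$-\frac{s^2}{1-s^2}\,c_\gamma\,\theta^2+o(\theta^2)\qquad(\theta\to0), \tag{23}$$

*where $c_\gamma>0$ is given by Eq. (B3).*

Here $\eta\to1/\gamma$, which can be any positive number. The condition $\eta\to0$ therefore cannot be relaxed. The failure occurs for every $s$, so it is not a resonance. The proof shows its cause: the discretized vibration acts as a heat bath at the temperature $\vartheta\cot\vartheta<1$, where $\sin\vartheta=s\omega(z)$. At a fixed friction the soft variable exchanges energy with this colder bath.

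**2. A thermostat for the stiff directions**

The remedy is to damp only the vibrations strongly. This idea was proposed for the continuous dynamics in Refs. [9,10]. We show that, inside the middle scheme, it also removes the error of a large time interval.

Extend $\mathbf N$ to any smooth field of orthogonal projections near $\Sigma$. For a molecule, one may project onto the span of the gradients of independent stiff coordinates. Replace the first relation of Eq. (6) by

$$u'=\mathbf T(y)(au+b\xi)+\mathbf N(y)\xi. \tag{24}$$

The scheme is still explicit and uses one force evaluation per step.

**Theorem 4.** *Fix $\gamma\ge0$, and suppose that the initial $(z,q,p)$ converges in law as $\epsilon\to0$. With Eq. (24), the process $(y_k,\mathbf T(y_k)u_k)$, $k=\lfloor t/\Delta t\rfloor$, converges in law to Langevin dynamics on $\Sigma$:*

$$dz=v\,dt,\qquad dv=\big[(\partial_v\mathbf T)v-\nabla_\Sigma G-\gamma v\big]dt+\sqrt{2\gamma}\,\mathbf T\,d\beta_t. \tag{25}$$

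*For every bounded regular $f$,*

$$\frac1n\sum_{k<n}\mathbb Ef(x_k)\longrightarrow\frac1{t_f}\int_0^{t_f}\mathbb Ef\big(z_t,A^{-1/2}\mathbf N\xi\big)\,dt,$$

*where $\xi$ is independent of the process.*

The term $(\partial_v\mathbf T)v$ is the centripetal force. Equation (25) preserves the distribution $e^{-G-|v|^2/2}$, and it does not contain $s$. Both the soft and the vibrational distributions are therefore exact in the limit, while the soft motion keeps its inertia.

## VII. Conclusion remarks

For stiff systems, the recommendation of Ref. [1] holds well beyond the harmonic case. At any fixed fraction of the stability limit, the middle scheme is the only one of the eight schemes that is asymptotically exact for every system. This is true for virtual dynamics, and for real dynamics whenever the friction is large compared with the soft frequencies. At a fixed friction it can fail, and Eq. (24) repairs it.

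The constants in Theorem 1 depend on the system, including its dimension. We do not claim that the first power of $\eta$ is optimal for soft observables, and Theorems 3 and 4 give no rate in $\epsilon$. Estimates that are uniform in the number of particles remain open.

## Appendix A. Harmonic approximation and moment bounds

We first record a bound for the thermostat. Suppose that $|\nabla_v^ig|\le r^{m-i}$ for $i=1,2$, with $m\ge2$. Moving from $v$ to $-av$ changes $g$ by at most $C(1+a)r^m$. Averaging over $b\xi$ changes it by at most $Cb^2r^{m-2}$. Since $b^2\le2(1+a)$,

$$|Kg-g|\le C(1+a)r^m. \tag{A1}$$

**1. Proof of Lemma 1**

Measure positions $\hat x$ in units of $\epsilon$, from a point $z\in\Sigma$ nearest to $X$. In these units the impulse $\sigma\nabla U$ has a bounded first derivative. It differs from $sA(z)\hat x$ by a function whose $i$-th derivative is $O(\epsilon(1+|\hat x|)^{2-i})$, for $i\le2$.

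The map $F$ is a composition of shears and a sign change. Let $F_0$ be the map obtained with the linear impulse. Then $\nabla F$ is bounded, and

$$|\nabla^i(F-F_0)|\le C\epsilon r^{2-i}\qquad(i\le2).$$

Inserting the linear impulse in Eq. (5) gives the linear terms of Eq. (11). The derivatives of $z(x)$ and $x-z(x)$ on $\Sigma$ are $\mathbf T$ and $\mathbf N$, so Eq. (11) follows.

Let $H_0=\frac12\hat X\cdot\tilde A(z)\hat X+\frac12|v|^2$. The relation $D^2+E^2\tilde A=1$ gives $H_0\circ F_0=H_0$, and hence

$$w=(\tilde H-H_0)-(\tilde H-H_0)\circ F+(H_0\circ F_0-H_0\circ F).$$

At the given point and at its image, $|\nabla^i(\tilde H-H_0)|\le C\epsilon r^{3-i}$ for $i\le2$, and $|\nabla\tilde H|+|\nabla H_0|\le Cr$. The chain rule gives $|\nabla_v^iw|\le C\epsilon r^{3-i}$ for $i\le2$. Finally, Eq. (A1) and $(1+a)\epsilon=b^2\eta/(2s)$ give Eq. (12). ∎

**2. Proof of Lemma 2**

Put

$$L=\tfrac12(\tilde H+\tilde H\circ F)-\tfrac18b^2|v|^2,$$

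so that $1+L$ is comparable to $r^2$. The first term equals $\tilde H-w/2$ and is even under $F$. Since $K\tilde H-\tilde H=\frac12b^2(d-|v|^2)$, Eq. (12) gives

$$PL-L\le b^2\Big[\frac d2-\frac18\big(|v|^2+K|v^*|^2\big)+C\eta r^3\Big].$$

When $\epsilon r$ is small, the last relation of Eq. (11) and the invertibility of $E\tilde A$ give

$$|v|^2+K|v^*|^2\ge cr^2-C-C\epsilon r^3.$$

Otherwise this inequality is trivial for large $C$. Thus

$$PL-L\le b^2(C-cr^2+C\eta r^3). \tag{A2}$$

We use the Maurey–Pisier inequality [23], which states that $\mathbb Ee^{g(\xi)-\mathbb Eg}\le\mathbb Ee^{\pi^2|\nabla g(\xi)|^2/8}$. Apply it to $g(\xi)=\lambda L(F(X,-av+b\xi))$, for which $|\nabla g|\le C\lambda b(r+|\xi|)$. For small $\lambda$, the right side is at most $e^{C\lambda^2b^2r^2}$. Fixing $\lambda$ small enough and using Eq. (A2), we get

$$Pe^{\lambda L}\le e^{\lambda L}\exp\big[b^2(C-cr^2+C\eta r^3)\big].$$

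Choose $\delta$ so small that the cubic term is at most $cr^2/2$ when $r\le\delta/\eta$. For larger $r$, the factor $\chi$ absorbs it once $C\eta\le1$. Treating bounded and large $r$ separately gives

$$\chi\,Pe^{\lambda L}\le(1-b^2/2)e^{\lambda L}+Cb^2. \tag{A3}$$

For small $\lambda$, Eq. (9) bounds the initial mean of $e^{\lambda L}$. By Eq. (A3), its mean under $\mu_kP$ is then bounded uniformly in $k$, and so is its mean under $\mu_k$. Since $1-\chi\le b^2r^3\mathbf 1_{\{r>\delta/\eta\}}$, the left side of Eq. (14) is at most $C_mb^2e^{-c/\eta^2}\le C_m\kappa\eta$.

Finally, $\chi=1$ before step $n_*$. By Eq. (A3), the mean of $e^{\lambda L}$ at step $\min(n,n_*)$ is at most $C(1+b^2n)=C(1+2t/\eta^2)$. At step $n_*$ its value exceeds $C^{-1}e^{c/\eta^2}$. Markov's inequality gives the second part of Eq. (13). ∎

## Appendix B. Limits at a fixed friction

We use the perturbed test function theorem in the following form [24]. Let $\mathcal A$ generate a diffusion that does not explode and is unique in law. Let $Z$ be a function of the state of the chain, with $Z_0$ convergent in law. Suppose that for every $R$ and every smooth $\varphi$ there are functions $\varphi_\epsilon$ such that

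$$\varphi_\epsilon-\varphi(Z)\to0,\qquad \Delta t^{-1}(P-1)\varphi_\epsilon-\mathcal A\varphi(Z)\to0. \tag{B1}$$

These limits must be uniform over the states visited up to the first exit of $Z$ from the ball of radius $R$, and the increments of $Z$ must tend to zero uniformly there. Then the process $Z_{\lfloor t/\Delta t\rfloor}$ converges in law to the diffusion.

We condition every noise vector on $|\xi|\le\log(1/\epsilon)$. This changes the trajectory up to $t_f$ with vanishing probability. It changes the Gaussian averages below by less than any power of $\epsilon$. The symbol $\tilde O$ hides powers of $\log(1/\epsilon)$.

**1. Proof of Theorem 3**

*The limit process.* Let $p$ and $\pi$ be the momenta of $z$ and $x_2$. Put $\alpha=\omega'/\omega=-\theta\sin z$, $B=1-s^2\omega^2$, and

$$\zeta=\omega q+i\pi/\sqrt B,\qquad J=|\zeta|^2/2,\qquad Z=(z,p,J).$$

With $z$ frozen and no thermostat, one step maps $(q,\pi)$ to a point $(\hat q,\hat\pi)$. It multiplies $\zeta$ by $e^{-2i\vartheta}$, where $\sin\vartheta=s\omega$ and $0<\vartheta<\frac12\arccos(-1)$.

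Let $u=\pi-s\omega^2q$. At fixed half-step position, $J$ is $u^2/2$ plus a constant. Up to $\tilde O(\epsilon^{3/2})$, the increments in a full step are therefore

$$\begin{aligned}
\delta z&=\Delta t\,p,\\
\delta p&=b\xi_1-\Delta t\big[\gamma p+\alpha\big(\tfrac12\omega^2(q^2+\hat q^2)-1\big)\big],\\
\delta J&=bu\xi_2+\tfrac12b^2(\xi_2^2-u^2)+\Delta t\,\alpha p\,\omega^2(\hat q-s\hat\pi/B)^2.
\end{aligned}$$

The last term collects the change of $\omega$ in the final half-kick and in the definition of $J$.

Averaged over the phase of $\zeta$, each of $\omega^2q^2$, $\omega^2\hat q^2$ and $u^2$ equals $J$, and $\omega^2(\hat q-s\hat\pi/B)^2$ equals $J/B$. A quadratic form differs from its phase average by a term $\operatorname{Re}(h\zeta^2)$. Since $b^2=2\gamma\Delta t+O(\epsilon^2)$,

$$(P-1)\varphi=\Delta t\big[\mathcal A\varphi+\operatorname{Re}(h\zeta^2)\big]+\tilde O(\epsilon^{3/2}).$$

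Here $h=h(Z)$ is smooth, and

$$\mathcal A=\mathcal A_0+\gamma\big[J\partial_J^2+(1-J)\partial_J\big]-\alpha(J-1)\partial_p+\frac\alpha B\,pJ\partial_J,\qquad \mathcal A_0=p\partial_z+\gamma(\partial_p^2-p\partial_p). \tag{B2}$$

As $e^{-4i\vartheta}\ne1$, the function $\varphi_\epsilon=\varphi+\Delta t\operatorname{Re}[h\zeta^2/(1-e^{-4i\vartheta})]$ satisfies Eq. (B1).

The diffusion is unique by the Yamada–Watanabe criterion. Put $\Theta=\vartheta\cot\vartheta$, which satisfies $\Theta'+\alpha\Theta/B=\alpha$. Then

$$\mathcal A\big(\tfrac12p^2+\Theta J+V\big)=\gamma(1-p^2)+\gamma(\Theta-\Theta J).$$

Powers of this energy, shifted to be positive, are Lyapunov functions. Hence there is no explosion, and all moments are bounded uniformly in time and in small $\theta$.

*The bias.* Let $m$ be an accumulation point of the time-averaged distributions of the diffusion. Then $m(\mathcal A\varphi)=0$ for every smooth $\varphi$ with derivatives of polynomial growth. As $\theta\to0$, $m$ converges with all its moments to the unique invariant distribution $m^0$ for $\theta=0$. Under $m^0$, the variables $z,p,J$ are independent and are respectively uniform, standard Gaussian and standard exponential.

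For the free dynamics, $e^{t\mathcal A_0}e^{2iz}=e^{2i(z+\ell_tp)-2v_t}$, where $\ell_t=(1-e^{-\gamma t})/\gamma$ and the variance $v_t$ grows linearly. Therefore

$$\Phi=\int_0^\infty e^{t\mathcal A_0}\cos2z\,dt,\qquad \Xi=\int_0^\infty e^{-\gamma t}e^{t\mathcal A_0}(\alpha\,\partial_p\Phi)\,dt$$

have bounded derivatives. Moreover, $\Phi$ is independent of $\theta$ and $\Xi$ is proportional to $\theta$. Testing $m$ with $\Phi$, and then with $(J-1)\Xi$, gives

$$m(\cos2z)=-m\big((J-1)\alpha\,\partial_p\Phi\big)=m\Big(\alpha(J-1)^2\partial_p\Xi-\frac\alpha B\,pJ\,\Xi\Big).$$

Replace $m$ by $m^0$ and integrate by parts in $p$. The result is

$$m(\cos2z)=-\frac{s^2}{1-s^2}\,m^0(\alpha p\,\Xi)+o(\theta^2).$$

For the stationary free dynamics,

$$m^0(\alpha p\,\Xi)=-2\theta^2\int_0^\infty\!\!\int_0^\infty e^{-\gamma t_1}\ell_{t_2}\,\mathbb E\big[p_0\sin z_0\,\sin z_{t_1}\,\sin2z_{t_1+t_2}\big]\,dt_1\,dt_2.$$

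Averaging over the uniform $z_0$ turns the product of sines into $-\frac14\sin\Upsilon$, where

$$\Upsilon=\int_0^{t_1}p_t\,dt+2\int_{t_1}^{t_1+t_2}p_t\,dt.$$

The pair $(p_0,\Upsilon)$ is centered Gaussian. Hence $m^0(\alpha p\,\Xi)=c_\gamma\theta^2$, with

$$c_\gamma=\frac12\int_0^\infty\!\!\int_0^\infty e^{-\gamma t_1}\,\ell_{t_2}\operatorname{Cov}(p_0,\Upsilon)\,e^{-\operatorname{Var}(\Upsilon)/2}\,dt_1\,dt_2. \tag{B3}$$

The integrand is positive, because $\operatorname{Cov}(p_0,p_t)=e^{-\gamma t}$. This proves Eq. (23). ∎

**2. Proof of Theorem 4**

Let $v=\mathbf T(y)u$, $Q=q(y)$ and $Z=(y,v)$. Let $u^+$ be the momentum after the thermostat, $x=y+\sigma u^+$ the next force point, and $u^-=u^+-\Delta t\,\nabla U(x)$. Then $y'=x+\sigma u^-$ and $v'=\mathbf T(y')u^-$.

While $v$ is bounded and $Q=\tilde O(1)$, the following relations hold up to $\tilde O(\epsilon^{1/2})$, with $q=q(x)$:

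$$u^+=v+\mathbf N\xi,\qquad q=Q+s\mathbf N\xi,\qquad u^-=u^+-2sAq,\qquad Q'=DQ+2sB\mathbf N\xi. \tag{B4}$$

With probability tending to one, $|Q_0|\le\log(1/\epsilon)$. Since $\|D\mathbf N\|<1$, induction gives $|Q|\le C\log(1/\epsilon)$ up to the exit of $Z$ from any fixed ball. In particular, $Z$ stays within $\tilde O(\epsilon)$ of the tangent bundle of $\Sigma$ and may be replaced by its projection.

The recursion for $Q$ has the transition operator $P_0$ of Lemma 4 for chain I. Under its stationary distribution, $q$ has covariance $A^{-1}$. Each of $u^\pm$ has mean $v$ and covariance $\mathbf N$, where for $u^-$ we use $D^2+4s^2AB=1$.

We have $y'-y=\Delta t\,(u^++u^-)/2$. Expand $\mathbf T(x+\sigma u^-)u^--\mathbf T(x-\sigma u^+)u^+$ about $x$ and use Eq. (19). This gives

$$v'=av+b\,\mathbf T(y)\xi+\Delta t\,h+\tilde O(\epsilon^2),$$

$$h=\tfrac12\big[(\partial_{u^+}\mathbf T)u^++(\partial_{u^-}\mathbf T)u^-\big]-(\partial_q\mathbf T)Aq-\mathbf T\big(\tfrac12\nabla^3W[q,q]+\nabla V\big).$$

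Let $(e_i)$ be an orthonormal basis of the normal space, and put $k=\sum_i(\partial_{e_i}\mathbf T)e_i$. The stationary averages of the three terms of $h$ are $(\partial_v\mathbf T)v+k$, $-k$ and $-\nabla_\Sigma G$. The vector $k$, which depends on the extension of $\mathbf N$, cancels.

It follows that

$$(P-1)\varphi=\Delta t\,g(z,v,Q)+\tilde O(\epsilon^{3/2}),$$

where $g$ is a polynomial in $Q$. Its stationary average is $\mathcal A\varphi$, with $\mathcal A$ now the generator of Eq. (25). Solve $\psi-P_0\psi=g-\mathcal A\varphi$ as in Eq. (16), treating $v$ as a parameter. Then $\varphi_\epsilon=\varphi+\Delta t\,\psi$ satisfies Eq. (B1). Equation (25) has smooth coefficients, and the centripetal force does no work, so its solution is unique and does not explode. This proves the convergence of the process.

Finally, by Eq. (B4), the conditional mean of $f(x)$ is $\mathbb Ef(z,Q+s\mathbf N\xi)+o(1)$. Apply Eq. (16) to this function and telescope up to the exit from the ball of radius $R$. This replaces $f$ in the time average by its Gaussian average with covariance $A^{-1}$, with an error $o(1)$. Since $f$ is bounded, letting $R\to\infty$ completes the proof. ∎

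## References

1. D. Li, X. Han, Y. Chai, C. Wang, Z. Zhang, Z. Chen, J. Liu and J. Shao, J. Chem. Phys. **147**, 184104 (2017); arXiv:1707.04685.
2. B. Leimkuhler and C. Matthews, Appl. Math. Res. Express **2013**, 34 (2013).
3. B. Leimkuhler and C. Matthews, J. Chem. Phys. **138**, 174102 (2013).
4. N. Grønbech-Jensen and O. Farago, Mol. Phys. **111**, 983 (2013).
5. B. Leimkuhler, C. Matthews and G. Stoltz, IMA J. Numer. Anal. **36**, 13 (2016).
6. B. Leimkuhler, D. Paulin and P. A. Whalley, arXiv:2302.10684.
7. Y. Chen, X. Cheng, J. Niles-Weed and J. Weare, arXiv:2607.15208.
8. M. Fixman, J. Chem. Phys. **69**, 1527 (1978).
9. S. Reich, Physica D **138**, 210 (2000).
10. T. Lelièvre, M. Rousset and G. Stoltz, Math. Comp. **81**, 2071 (2012).
11. C. Hartmann, L. Neureither and U. Sharma, arXiv:2604.02129.
12. G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).
13. Z. Li, T. Wang and S. Arora, *What happens after SGD reaches zero loss?*, ICLR (2022).
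14. A. Shalova, A. Schlichting and M. Peletier, arXiv:2404.12293.
15. A. Cowsik, T. Can and P. Glorioso, arXiv:2210.16400.
16. A. Damian, T. Ma and J. D. Lee, arXiv:2106.06530.
17. E. Hairer and C. Lubich, Numer. Math. **134**, 119 (2016).
18. D. A. Sivak, J. D. Chodera and G. E. Crooks, Phys. Rev. X **3**, 011007 (2013).
19. M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Commun. Math. Phys. **118**, 31 (1988).
20. B. G. Keller, arXiv:2602.01923.
21. M. Mandziuk and T. Schlick, Chem. Phys. Lett. **237**, 525 (1995).
22. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Ch. 5.
23. G. Pisier, in *Probability and Analysis*, Lecture Notes in Math. **1206**, 167 (1986).
24. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Ch. 4, Secs. 6 and 8; H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984), Ch. 3.
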